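# Prediction Along the Gradient for Streaming Convex Costs: The Optimal Tracking Order Is $1+1/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With sampling period $\delta$, gradient descent follows the minimizer of a smooth time-varying cost with error of order $\delta$, and a Hessian-based prediction step lowers this to $\delta^2$. Rostami, Moradian and Kia proposed a cheaper prediction step that moves along the gradient. We determine how well such a step can perform when its length may be any causal function of the cost. In dimension $n$, the optimal error is $\Theta(\delta^{1+1/n})$ under a Kalman rank condition on the Hessian and the velocity of the minimizer. Without that condition, no gain in order is possible in the worst case. Over all dimensions, the optimal error is $\Theta(\sqrt\kappa\,V\delta)$ for small $\delta$, where $\kappa$ is the condition number and $V$ bounds the speed of the minimizer. A fixed periodic list of lengths attains this bound, whereas gradient descent and the original prediction rules have worst-case error $\Omega(\kappa V\delta)$.

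## I. Introduction

A solver that runs alongside a data stream or inside a control loop often has time for only one or two gradients before its cost changes. Its task is to follow

$$x^\star(t)=\arg\min_{x\in\mathbb R^n}f(x,t),\qquad t\ge0,\tag{1}$$

from samples at the times $t_k=k\delta$.

One gradient step per sample leaves an error of order $\delta$ [3]. Madden, Becker and Dall'Anese [4] showed that, for a constant step size, its worst-case coefficient is proportional to $\kappa$. They also showed that $\sqrt\kappa$ is optimal for general first-order methods when only the displacement of the minimizer is bounded. Their algorithm uses momentum, and their lower bound uses abrupt changes of the Hessian. For smoothly varying costs, Simonetto et al. [5] reach $O(\delta^2)$ by predicting along $\dot x^\star=-(\nabla_{xx}f)^{-1}\nabla_{xt}f$.

To avoid the Hessian, Rostami, Moradian and Kia [1] predict along $\nabla_xf$, with a length computed from the scalar $\nabla_tf$; see also [2]. This raises a question that, to our knowledge, has not been studied: *how much of the benefit of prediction survives when only the length of the prediction can be chosen?*

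We answer it with matching upper and lower bounds. The length acts as the single input of a bilinear control system with $n$ states. A small lag requires long steps, and these amplify each disturbance during the $n$ samples needed to cancel it. The balance gives the order $1+1/n$. In high dimension the gain in order disappears, but a factor $\sqrt\kappa$ can still be gained.

Our dimension-free algorithm uses Chebyshev step sizes, which go back to Young [6]. The particular ones we use are those of fast explicit diffusion [7]. Such steps are normally permuted, because monotone orders are exponentially unstable [8], [9]. We apply them in increasing order and prove that, for a smoothly moving minimizer, the exponentially large terms cancel at every iterate.

## II. Preliminaries

### A. Notation

Norms are Euclidean or spectral, and $\mathbf 1$ is the all-ones vector. For symmetric $A\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$, let

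$$\Delta(A,v)=\big|\det[v,Av,\dots,A^{n-1}v]\big|.$$

The pair $(A,v)$ is *controllable* if $\Delta(A,v)>0$. By Vandermonde's formula, this means that $A$ has distinct eigenvalues and $v$ has a nonzero component along each eigenvector. Otherwise some eigenvector is orthogonal to $v$.

### B. Assumptions on the streaming cost

Fix $0<m\le M$ and $H,V>0$, and write $\kappa=M/m$.

**Assumption 1 (Strong convexity).** $mI\preceq\nabla_{xx}f(x,t)\preceq MI$ for all $(x,t)$.

**Assumption 2 (Smooth variation).** The derivatives $\nabla_{xx}f$ and $\nabla_{xt}f$ exist and are $H$-Lipschitz in $(x,t)$, and $\|\dot x^\star(t)\|\le V$.

These are conditions of the kind under which [5] obtains $O(\delta^2)$. The bound $\|\nabla_{xt}f\|\le K_2$ of [1] gives $V=K_2/m$. We do not impose the global bounds of [1] on $\nabla_tf$ and $\nabla_{tt}f$, which exclude translating quadratics. The next assumption is used only where stated.

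**Assumption 3 (Rank condition).** $\Delta\big(\nabla_{xx}f(x^\star(t),t),\dot x^\star(t)\big)\ge\sigma>0$ for all $t$.

## III. Objective statement

As in [1], fix an update step size $0<\alpha\le1/(2M)$ and consider

$$\begin{aligned}x^-_{k+1}&=x_k-\beta_k\nabla_xf(x_k,t_k)&&\text{(prediction)},\\ x_{k+1}&=x^-_{k+1}-\alpha\nabla_xf(x^-_{k+1},t_{k+1})&&\text{(update)}.\end{aligned}\tag{2}$$

Gradient descent has $\beta_k=0$. Algorithm 1 of [1] has $\beta_k=\delta|\nabla_tf|/\|\nabla_xf\|^2$ when the gradient exceeds a threshold, and $\beta_k=0$ otherwise. Algorithm 2 of [1] replaces $\nabla_tf$ by a backward difference.

A *rule* is any deterministic choice of the *length* $\beta_k\in\mathbb R$ from $\delta$, $x_0$ and the entire cost up to time $t_k$, including its derivatives at $t_k$. Its ultimate error is

$$\mathcal E=\limsup_{k\to\infty}\|x_k-x^\star(t_k)\|.$$

Our objective is to find the smallest worst-case $\mathcal E$, over costs and initial points, that a rule can guarantee.

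With all derivatives evaluated at $(x_k,t_k)$, define

$$A_k=\nabla_{xx}f,\qquad v_k=-A_k^{-1}\nabla_{xt}f,\qquad z_k=\delta^{-1}A_k^{-1}\nabla_xf.$$

For a pair $(A,v)$ with $mI\preceq A\preceq MI$, put $D=I-\alpha A$, so that $\frac12I\preceq D\preceq I$. The *frozen model* of this pair is

$$T_\beta(z)=D\big((I-\beta A)z-v\big).\tag{3}$$

**Lemma III.1 (Accuracy of the frozen model).** *Let Assumptions 1 and 2 hold and let $\delta\le1$. Suppose $\|z_k\|\le R$ and $|\beta_k|\|z_k\|\le R$. Then:*

1. *$\|x_k-x^\star(t_k)\|\le\kappa\delta\|z_k\|$, and $x_k-x^\star(t_k)=\delta z_k+O(\delta^2)$.*
2. *Both $(A_k,v_k)$ and $(A_{k+1},v_{k+1})$ are within $O(\delta)$ of $\big(\nabla_{xx}f(x^\star(t_k),t_k),\dot x^\star(t_k)\big)$.*
3. *$z_{k+1}=T_{\beta_k}(z_k)+O(\delta)$, for the model of $(A_k,v_k)$.*

*The implied constants depend only on $m,M,H,V,R$.*

*Proof.* The gradient $g_k=\delta A_kz_k$ has norm at most $M\delta\|z_k\|$. Strong convexity and Taylor's theorem give the first claim. Since $\beta_kg_k=O(\delta)$,

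$$\nabla_xf(x^-_{k+1},t_{k+1})=(I-\beta_kA_k)g_k-\delta A_kv_k+O(\delta^2).$$

Both steps in (2) therefore have size $O(\delta)$, and Assumption 2 gives the second claim. Expanding once more gives $g_{k+1}=\delta A_kT_{\beta_k}(z_k)+O(\delta^2)$. Multiplying by $\delta^{-1}A_{k+1}^{-1}$ gives the third. ∎

By induction, if $z_k$ is bounded, then over a bounded number of samples with bounded lengths the state follows the model frozen at time $t_k$ to within $O(\delta)$.

We will also run the model backward. For $0<|r|<m$, the inverse of $T_{1/r}$ is

$$U_r(z)=-r(A-rI)^{-1}(v+D^{-1}z).$$

Set $\Psi_0=0$ and

$$\Psi_j(r_1,\dots,r_j)=U_{r_1}\circ\cdots\circ U_{r_j}(0)=\sum_{i=1}^j(-1)^ir_1\cdots r_i\,D^{1-i}\prod_{l=1}^i(A-r_lI)^{-1}v.\tag{4}$$

## IV. Limits of prediction along the gradient

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. For $mI\preceq A\preceq MI$ and $0<\|v\|<V$, consider

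$$f(x,t)=\tfrac12(x-c(t))^\top A(x-c(t)),\qquad c(t)=tv+\delta\sum_{k\ge0}\chi\Big(\frac{t-t_k}{\delta}\Big)\xi_k,\tag{5}$$

where

$$\|\xi_k\|\le\eta:=\frac{H\delta}{M\max|\chi''|}.$$

Then $\|A\ddot c\|\le H$ and $\dot c=v+O(\delta)$. For small $\delta$, these costs satisfy Assumptions 1 and 2, and also Assumption 3 if $\Delta(A,v)>\sigma$. Moreover, exactly,

$$x_k-x^\star(t_k)=\delta z_k,\qquad z_{k+1}=T_{\beta_k}(z_k)-D\xi_k.\tag{6}$$

The length $\beta_k$ does not depend on $\xi_k,\xi_{k+1},\dots$. We may therefore build a cost inductively, choosing $\xi_k$ after $\beta_k$.

**Lemma IV.1 (Zero sets are porous).** *For every nonzero polynomial $Q$ on $\mathbb R^n$ there is $\vartheta>0$ such that every closed ball, of any radius $\rho$, contains a point at distance at least $\vartheta\rho$ from $\{Q=0\}$.*

*Proof.* Otherwise there are balls of radii $\rho_j$ all of whose points lie within $\rho_j/j$ of the zero set. Map each ball affinely onto the unit ball, and normalize the coefficient vector of the transformed polynomial. The degrees are bounded, so a subsequence converges locally uniformly to a nonzero polynomial. This limit vanishes on the unit ball, a contradiction. ∎

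**Theorem IV.1 (Lower bound in dimension $n$).** *Fix $A$ and $v$ as in (5), and let $\kappa_A$ be the condition number of $A$. There is $c_0>0$ such that the following hold for all small $\delta$, every rule and every $x_0$.*

*(a) Some cost (5) has $\mathcal E\ge c_0\delta^{1+1/n}$.*

*(b) If $(A,v)$ is not controllable, some cost (5) has $\mathcal E\ge\|v\|\delta/(8\kappa_A)$.*

*Proof.* Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $A$. We first show that a small error forces a long step. Suppose that

$$\|z_j\|,\ \|z_{j+1}\|\le E\le\frac{\|v\|}{8\kappa_A},\qquad \xi_j\perp v.$$

By (6), $\beta_jAz_j=z_j-v-\xi_j-D^{-1}z_{j+1}$. Hence $|\beta_j|\lambda_+E\ge\|v\|-3E\ge\frac58\|v\|$, and $r_j=1/\beta_j$ satisfies

$$|r_j|\le\frac{8\lambda_+E}{5\|v\|}\le\frac{\lambda_-}{5}.\tag{7}$$

(a) The $n$ components of $\Psi_{n-1}$ are rational functions of $n-1$ variables, so they are algebraically dependent. The image of $\Psi_{n-1}$ thus lies in the zero set $Z$ of a nonzero polynomial that depends only on $A,v,\alpha$. Let $\vartheta$ be its constant from Lemma IV.1.

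Let $k$ be a positive multiple of $n$. As $\xi_{k-1}$ varies, $z_k$ covers a ball of radius $\eta/2$. Choose $\xi_{k-1}$ so that $\operatorname{dist}(z_k,Z)\ge\vartheta\eta/2$. Set all remaining $\xi_j$ to zero.

Let $E=\max_{k\le j\le k+n-1}\|z_j\|$, and suppose $E\le\|v\|/(8\kappa_A)$. Then (7) holds for $k\le j\le k+n-2$, and

$$z_k=U_{r_k}\circ\cdots\circ U_{r_{k+n-2}}(z_{k+n-1}).$$

The linear part of each $U_{r_j}$ has norm at most $2|r_j|/(\lambda_--|r_j|)\le4\kappa_AE/\|v\|$. Consequently

$$\frac{\vartheta\eta}{2}\le\|z_k-\Psi_{n-1}(r_k,\dots,r_{k+n-2})\|\le\Big(\frac{4\kappa_A}{\|v\|}\Big)^{n-1}E^n.$$

Since $\eta$ is proportional to $\delta$, for small $\delta$ every such block has $E\ge c_0\delta^{1/n}$. Now use (6).

(b) Let $u\perp v$ be a unit eigenvector with eigenvalue $\lambda$. At each step take $\xi_j=\pm\eta u$, with the sign for which

$$|u^\top z_{j+1}|=(1-\alpha\lambda)\big(|1-\beta_j\lambda|\,|u^\top z_j|+\eta\big).$$

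If $\|z_j\|\le\|v\|/(8\kappa_A)$ for all large $j$, then (7) gives $|\beta_j|\lambda\ge5$. Hence $|u^\top z_{j+1}|\ge2|u^\top z_j|+\eta/2$, contradicting boundedness. ∎

**Theorem IV.2 (Dimension-free lower bound).** *For all small $\delta$ there is a dimension $n$ such that, for every rule and every $x_0\in\mathbb R^n$, some cost (5) has $\mathcal E\ge\sqrt\kappa\,V\delta/4800$.*

*Proof.* For $\kappa<300^2$, apply Theorem IV.1(b) with $A=mI_2$ and $\|v\|=V/2$.

Otherwise choose units with $M=V=1$, so that $m=1/\kappa$. Put $E=\sqrt\kappa/600\ge\frac12$. Choose an integer $L\ge8E$ so large that

$$4E(2L+1)^{3/2}/\eta\le e^{2L\sqrt m}.\tag{8}$$

Let $\lambda_1,\dots,\lambda_{2L+1}$ be the Chebyshev nodes of $[m,1]$, and take

$$A=\operatorname{diag}(m,\lambda_1,\dots,\lambda_{2L+1}),\qquad v=(\tfrac12,0,\dots,0)^\top.$$

Put $\eta'=\eta/\sqrt{2L+1}$. For each positive multiple $s$ of $L+1$, let $\xi_{s-1}$ have first entry $0$ and other entries $\pm\eta'$. Choose the signs so that each of the last $2L+1$ entries of $z_s$ has modulus at least $\eta'/2$. Set all remaining $\xi_j$ to zero. It suffices to refute, for each such $s$, that $\|z_j\|\le E$ for all $s\le j\le s+L$.

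*Long steps must be rare.* By (6), the polynomial

$$P(\lambda)=\prod_{j=s}^{s+L-1}(1-\alpha\lambda)(1-\beta_j\lambda)$$

has modulus at most $2E/\eta'$ at the nodes. Expand it in the Chebyshev polynomials $\mathsf T_l(1+w)$, $0\le l\le2L$, where $w=2(m-\lambda)/(1-m)$. By discrete orthogonality, each coefficient has modulus at most $4E/\eta'$. We use the classical growth estimate

$$|\mathsf T_l(1+w)|\le\mathsf T_l(1+|w|)\le e^{l\sqrt{2|w|}}.$$

At $\lambda=\mathrm iu$ with $u\ge m$, we have $|w|\le4u$. With (8), this gives $|P(\mathrm iu)|\le e^{8L\sqrt u}$.

Every factor of $P(\mathrm iu)$ has modulus at least $1$, and $|1-\mathrm i\beta_ju|\ge\sqrt2$ when $|\beta_j|\ge1/u$. So for $0<y\le\kappa$, at most $24L/\sqrt y$ of the lengths have $|\beta_j|\ge y$. Integrating over $y$ yields

$$\sum_{j=s}^{s+L-1}\min\{|\beta_j|,\kappa\}\le48L\sqrt\kappa.\tag{9}$$

*The first coordinate then falls behind.* The first entry $\zeta_j$ of $z_j$ satisfies

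$$\zeta_{j+1}-\zeta_j+\tfrac12=-\beta_jm\zeta_j-\frac{\alpha m}{1-\alpha m}\zeta_{j+1}.$$

The right side has modulus at most $mE(|\beta_j|+1)$, and the left side at most $3E$. Both are therefore bounded by $mE(1+3\min\{|\beta_j|,\kappa\})$. Summing and using (9),

$$\frac L4\le\frac L2-2E\le\frac{145LE}{\sqrt\kappa}=\frac{145}{600}L,$$

a contradiction. ∎

## V. Algorithms that attain the limits

Both algorithms begin with the same *warm-up*: use $\beta_k=0$ until $\|\nabla_xf(x_k,t_k)\|\le\kappa V\delta/\alpha$. During this phase,

$$\|x_{k+1}-x^\star(t_{k+1})\|\le(1-\alpha m)\big(\|x_k-x^\star(t_k)\|+V\delta\big).$$

The warm-up therefore ends from every $x_0$, and it leaves $\|z_k\|\le R_0:=\kappa V/(\alpha m)$.

### A. Order $1+1/n$ in dimension $n$

In this subsection, constants depend only on $n,m,M,H,V,\alpha,\sigma$. Let $\mathcal K$ be the compact set of pairs with $mI\preceq A\preceq MI$, $\|v\|\le2V$ and $\Delta(A,v)\ge\sigma/2$.

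We first show that the frozen model can be steered anywhere. The proof moves along a curve of equilibria, a device used, for example, in [10].

**Lemma V.1 (Global controllability).** *There is $J$ such that, for $(A,v)\in\mathcal K$ and $\|z\|,\|z'\|\le R_0$, at most $J$ steps of (3) with lengths in $(0,J]$ take $z$ to $z'$.*

*Proof.* Fix $(A,v)$ and $z$. Call a finite sequence of positive lengths *regular* if the derivative of its endpoint with respect to the lengths is surjective. Let $\mathcal R$ be the set of endpoints of regular sequences starting at $z$.

For $\beta>0$, the map $T_\beta$ has linear part $G_\beta=D(I-\beta A)$ and fixed point

$$\bar z_\beta=-A^{-1}(\alpha I+\beta D)^{-1}Dv.\tag{10}$$

The function $(1-\alpha\lambda)(1-\beta\lambda)$ has derivative $-\alpha-\beta(1-2\alpha\lambda)<0$ on $[m,M]$, so $G_\beta$ has distinct eigenvalues. The input vector $-DA\bar z_\beta$ has a nonzero component along each eigenvector. The linearization at $\bar z_\beta$ is therefore controllable.

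By the implicit function theorem, $\bar z_\beta$ has an open neighborhood $O_\beta$ in which any point can be taken to any other by a regular sequence of $n$ lengths. Thus $O_\beta\subset\mathcal R$ whenever some point of $O_\beta$ is reachable from $z$.

For $\beta=1/M$ the map $T_\beta$ is a contraction, so $\bar z_{1/M}\in\mathcal R$. The set $\{\beta>0:\bar z_\beta\in\mathcal R\}$ is open and closed in $(0,\infty)$ by the preceding paragraph. Hence $O_\beta\subset\mathcal R$ for every $\beta>0$.

For $\beta=4/m$, all eigenvalues of $G_\beta$ have modulus at least $3/2$. This $T_\beta$ is invertible, so it maps $\mathcal R$ into itself, and the images of $O_\beta$ under its iterates cover $\mathbb R^n$. Thus $\mathcal R=\mathbb R^n$.

Finally, a regular sequence for one quadruple $(A,v,z,z')$ can be slightly adjusted to serve all nearby quadruples. Compactness gives $J$. ∎

For small $\varepsilon>0$ and $y\in[\frac12,\frac32]^n$, define

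$$\Phi(y)=\Psi_{n+1}(\varepsilon y_1,\dots,\varepsilon y_n,\varepsilon).$$

The vector $y$ encodes a plan for the next $n$ lengths. By (4), $\Phi(y)=O(\varepsilon)$, and $\Phi$ is uniformly Lipschitz in $(A,v)$. We write $\Phi_k$ for this map at the pair $(A_k,v_k)$.

**Lemma V.2 (Repair of a plan).** *There are $\mu,\varepsilon_0>0$ with the following property. If $(A,v)\in\mathcal K$, $\varepsilon\le\varepsilon_0$, $y\in[\frac34,\frac54]^n$ and $\|z-\Phi(y)\|\le\mu\varepsilon^n$, then $z=\Phi(y')$ for some $y'$ with $\|y'-y\|\le1/(4n)$.*

*Proof.* The first $i-1$ terms of (4) do not involve $y_i$, and the terms after the $i$th have derivative $O(\varepsilon^{i+1})$. Hence, on $[\frac12,\frac32]^n$,

$$\frac{\partial\Phi}{\partial y_i}=(-\varepsilon)^iy_1\cdots y_{i-1}\Big((DA)^{1-i}A^{-1}v+O(\varepsilon)\Big).$$

Since $\alpha\le1/(2M)$, the function $\lambda(1-\alpha\lambda)$ is strictly increasing on $[m,M]$. The vectors $(DA)^{1-i}A^{-1}v$, $1\le i\le n$, are therefore linearly independent. By compactness of $\mathcal K$, the Jacobian satisfies $\|\Phi'(y)^{-1}\|\le C_1\varepsilon^{-n}$ for small $\varepsilon$.

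Take $\mu=1/(8nC_1)$ and solve

$$\dot q=\Phi'(q)^{-1}\big(z-\Phi(y)\big),\qquad q(0)=y.$$

The speed is at most $1/(8n)$, so $q$ stays inside $[\frac12,\frac32]^n$ up to time $1$. Along the solution, $\Phi(q)$ has constant derivative $z-\Phi(y)$. Thus $y'=q(1)$ has the required properties. ∎

The algorithm shifts its plan at each sample, as in receding-horizon control with a terminal constraint [11].

> **Algorithm A** (parameter $\gamma$, with $\varepsilon=(\gamma\delta)^{1/n}$)
> 1. Run the warm-up.
> 2. Freeze the model at the current $(A_k,v_k)$. Apply in (2) the lengths from Lemma V.1 that take $z_k$ to $\Phi_k(\mathbf 1)$. Set $y=\mathbf 1$.
> 3. Repair $y$ by Lemma V.2, so that $\Phi_k(y)=z_k$ at the current sample.
> 4. Apply (2) with $\beta_k=1/(\varepsilon y_1)$.
> 5. Set $y\leftarrow(y_2,\dots,y_n,1)$ and return to line 3 at the next sample.

**Theorem V.1 (Tracking guarantee of Algorithm A).** *Let Assumptions 1–3 hold. There are $\gamma,C,\delta_0>0$ such that, for $\delta\le\delta_0$ and every $x_0$, Algorithm A is well defined and $\mathcal E\le C\delta^{1+1/n}$.*

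*Proof.* The implied constants below are independent of $\gamma$ as long as $\varepsilon$ is small. We show that on every entry to line 3,

$$(A_k,v_k)\in\mathcal K,\qquad|y_i-1|\le\frac{n-i}{4n}\ \ (1\le i\le n),\qquad\|z_k-\Phi_k(y)\|\le\mu\varepsilon^n.\tag{11}$$

Line 2 uses boundedly many bounded lengths. By Lemma III.1 and Assumption 3, it ends with $(A_k,v_k)\in\mathcal K$ and $z_k=\Phi_k(\mathbf 1)+O(\delta)$. Since $\delta=\varepsilon^n/\gamma$, this gives (11) for large $\gamma$.

Suppose (11) holds at sample $k$. After line 3,

$$z_k=\Phi_k(y)=O(\varepsilon),\qquad|y_i-1|\le\frac{n+1-i}{4n}.$$

Thus $\beta_kz_k=O(1)$ and Lemma III.1 applies. It gives $(A_{k+1},v_{k+1})\in\mathcal K$. Since $T_{1/r}$ inverts $U_r$, it also gives

$$z_{k+1}=\Psi_n(\varepsilon y_2,\dots,\varepsilon y_n,\varepsilon)+O(\delta),$$

with $\Psi_n$ evaluated at $(A_k,v_k)$. Appending one more argument $\varepsilon$ adds a term $O(\varepsilon^{n+1})$ to (4). Passing to $(A_{k+1},v_{k+1})$ changes the value by $O(\delta)$. Therefore

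$$\|z_{k+1}-\Phi_{k+1}(y_2,\dots,y_n,1)\|\le C_2(\varepsilon+1/\gamma)\,\varepsilon^n.$$

Choose $\gamma$ large, and then $\delta_0$ small, so that this is at most $\mu\varepsilon^n$. The shift in line 5 restores the bounds on $y$, which proves (11) at sample $k+1$.

At every sample after line 2, Lemma III.1 now gives $\|x_k-x^\star(t_k)\|\le\kappa\delta\|z_k\|=O(\delta\varepsilon)$. ∎

**Remark V.1 (Optimal order).** Suppose some pair with $mI\preceq A\preceq MI$ has $\|v\|<V$ and $\Delta(A,v)>\sigma$. Theorems IV.1(a) and V.1 then show that the minimax error under Assumptions 1–3 is $\Theta(\delta^{1+1/n})$. By Assumption 1, the minimax ultimate cost gap is $\Theta(\delta^{2+2/n})$. Algorithm A uses second derivatives to compute its lengths, so its role is to establish sharpness, not to save computation.

### B. The optimal dimension-free error

Set

$$N=\lceil\sqrt\kappa\,\rceil,\qquad\phi=\frac{\pi}{2N+1},\qquad\rho_j=\sin^2(j\phi),\qquad u_j(\ell)=\prod_{i=1}^j\Big(1-\frac{\ell}{\rho_i}\Big).$$

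> **Algorithm B**
> 1. Run the warm-up.
> 2. Apply (2), cycling through the lengths $\frac1{M\rho_N},\frac1{M\rho_{N-1}},\dots,\frac1{M\rho_1}$ in this order.

This algorithm uses only gradients. Its analysis rests on the following estimate, whose individual summands can be exponentially large in $N$. The proof adapts the Nørlund–Rice method for alternating sums [12].

**Lemma V.3 (Cancellation).** *For $\ell\in[0,1]$ and $\omega\in[\frac12,1]$, the sum $S(\ell)=\sum_{j=0}^{N-1}\omega^ju_j(\ell)$ satisfies $|S(\ell)|\le8N$.*

*Proof.* Fix $\omega$. We first bound $S(\rho_s)$ for $1\le s\le N$. Write $[a]=\sin(a\phi)$ and $[a]!=[1]\cdots[a]$, with $[0]!=1$. Since $\rho_i-\rho_s=[i-s][i+s]$, we have $u_j(\rho_s)=0$ for $j\ge s$, and

$$u_j(\rho_s)=\frac{(-1)^j\,[s+j]!}{[s]\,[s-1-j]!\,([j]!)^2},\qquad0\le j<s.$$

Let $\theta_j=(j+\frac12)\phi\in(0,\frac\pi2)$ and

$$F(w)=\prod_{j=0}^{s-1}\frac{\sin(w+\theta_j)}{\sin(w-\theta_j)}.$$

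Its residue at $\theta_j$ is

$$\frac{\prod_{i=0}^{s-1}[j+i+1]}{\prod_{0\le i<s,\ i\ne j}[j-i]}=(-1)^{s-1}[s]\,u_j(\rho_s).$$

Let $\Gamma$ be the boundary of the rectangle $0\le\operatorname{Re}w\le\frac\pi2$, $|\operatorname{Im}w|\le Y$, where $\sinh Y=\sqrt s$. The residue theorem gives

$$\frac1{2\pi\mathrm i}\oint_\Gamma F(w)\,\omega^{w/\phi}\,dw=(-1)^{s-1}[s]\sqrt\omega\,S(\rho_s).$$

On $\Gamma$ we have $|\omega^{w/\phi}|\le1$. The identity $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$ shows that $|F|=1$ on both vertical sides, and that $|F|^2\le(1+1/s)^s\le e$ on both horizontal sides. Using $Y\le\log(1+\sqrt2)+\frac12\log s$, we obtain

$$[s]\,|S(\rho_s)|\le\sqrt2\Big(\frac{2Y}\pi+\frac{\sqrt e}2\Big)\le2+\tfrac12\log s\le2s^{1/4}.$$

Since $[s]\ge2s/(2N+1)$, it follows that $|S(\rho_s)|\le(2N+1)s^{-3/4}$. Also $|S(0)|\le N$.

Now write $S(\sin^2\theta)=\sum_{|l|\le N}c_le^{2\mathrm il\theta}$. The Cauchy–Schwarz inequality and the discrete Parseval identity at the points $\theta=s\phi$, $|s|\le N$, give

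$$|S(\ell)|^2\le(2N+1)\sum_l|c_l|^2=|S(0)|^2+2\sum_{s=1}^N|S(\rho_s)|^2\le N^2+6(2N+1)^2\le64N^2.\qquad∎$$

**Theorem V.2 (Tracking guarantee of Algorithm B).** *Let Assumptions 1 and 2 hold. There is $\delta_0=\delta_0(m,M,H,V,\alpha)>0$ such that, for $\delta\le\delta_0$, in every dimension and from every $x_0$, Algorithm B has*

$$\mathcal E\le20\lceil\sqrt\kappa\,\rceil V\delta.$$

*Proof.* Consider first the frozen model along an eigenvector with eigenvalue $\lambda$. Put $\ell=\lambda/M$ and $\omega=1-\alpha\lambda$. The response to a unit velocity, up to sign, obeys

$$p_{j+1}=a_jp_j+\omega,\qquad a_j=\omega\Big(1-\frac{\ell}{\rho_{N-j}}\Big),\qquad0\le j<N.$$

Thus $p_N=\omega^Nu_N(\ell)p_0+\omega S(\ell)$. Comparing zeros and values at $0$ shows that

$$u_N(\sin^2\theta)=\frac{\sin((2N+1)\theta)}{(2N+1)\sin\theta},$$

so $|u_N(\ell)|\le\frac12$ for $1/\kappa\le\ell\le1$. The recursion therefore has a periodic solution, and Lemma V.3 gives $|p_0|=|p_N|\le16N$ for it.

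The increasing order of the lengths also controls the intermediate values. The multipliers $a_j$ are at most $1$ and decrease with $j$. While $a_j\ge-1$, we have $|p_{j+1}|\le|p_j|+1$. For all remaining $j$, we have $|p_j|\le|p_{j+1}|+1$. Working forward from $p_0$ and backward from $p_N$ gives $|p_j|\le17N$ for every $j$.

By the spectral theorem, the frozen model has a periodic orbit of norm at most $17N\|v\|$. Over any $4N$ consecutive steps, the deviation from this orbit shrinks by a factor of at least $16$. Lemma III.1 then gives, whenever $\|z_k\|\le R$,

$$\|z_{k+4N}\|\le\tfrac1{16}\|z_k\|+\tfrac{17}{16}\cdot17NV+O(\delta),\tag{12}$$

with an implied constant that depends on $R$ but not on $n$.

Choose $R\ge20NV$ large enough to bound the first $4N$ states after the warm-up, uniformly in $\delta\le1$. For small $\delta$, (12) keeps all later states within radius $R$. It then yields $\limsup\|z_k\|\le\frac{289}{15}NV+O(\delta)$. Since $289/15<20$, the first claim of Lemma III.1 completes the proof. ∎

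**Remark V.2 (Optimal coefficient).** By Theorems IV.2 and V.2, the minimax error over all dimensions under Assumptions 1 and 2 lies between $\sqrt\kappa V\delta/4800$ and $40\sqrt\kappa V\delta$ for small $\delta$. The constants have not been optimized. The $O(\delta)$ term in (12) does not benefit from the cancellation, so the threshold $\delta_0$ given by this proof is at best exponentially small in $\sqrt\kappa$.

## VI. Example

We evaluate the rules of [1] on

$$f(x,t)=\tfrac12(x-tv)^\top A(x-tv)+bt,\qquad v\ne0,$$

where the constant $b$ has no effect on the minimizer. Start at $x_0=\bar e:=-\delta(\alpha A)^{-1}Dv$. With $\beta_k=0$, the error $x_k-t_kv$ equals $\bar e$ for every $k$.

Along this trajectory, $\nabla_tf=b-v^\top A\bar e$. If $b=v^\top A\bar e$, Algorithm 1 of [1] therefore never makes a prediction, whatever its threshold. The backward difference in Algorithm 2 of [1] is also constant along the trajectory, and it vanishes for another value of $b$.

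Both algorithms thus have worst-case error $\Omega(\delta)$ even when $(A,v)$ is controllable, while Algorithm A achieves $O(\delta^{1+1/n})$. For $n=1$, $A=m$ and $v=V$, their error is

$$\Big(\frac1{\alpha m}-1\Big)V\delta\ge(2\kappa-1)V\delta.$$

For small $\delta$, Algorithm B guarantees $O(\sqrt\kappa V\delta)$ with the same update step and the same number of gradients.

## VII. Conclusion

Restricting the prediction to the gradient direction lowers the attainable tracking order from the $2$ of Hessian-based prediction to exactly $1+1/n$ under a rank condition, and to $1$ without it. Over all dimensions, what remains is an improvement of the coefficient from $\kappa$ to $\sqrt\kappa$, and no time derivative of the cost is needed to obtain it.

Two questions remain open. One is whether order $1+1/n$ can be reached using only the gradients that (2) already computes. The other is whether the coefficient $\sqrt\kappa$ is attainable with a sampling period that is only polynomially small in $\kappa$.
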